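# Bounded von Neumann Entropy and Classical Randomness Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state $\rho=(\rho_n)_n$ models an infinite sequence of qubits, and $H(\rho_n)$ is the von Neumann entropy of the first $n$ of them. Bhojraj proved that computable random states have entropy rate 1. We ask how much classical randomness is needed to compute a quantum Martin-Löf random state of small entropy. We show: (1) Every oracle computing such a state with $H(\rho_n)=0$ for all $n$ computes a bit sequence of effective Hausdorff dimension at least $1/3$. (2) This is optimal. Some low oracle computes such a state, but computes no sequence of dimension above $1/3$ and no Schnorr random sequence. (3) For states with $\sup_n H(\rho_n)\le c$ and $c$ large, the optimal dimension is $16^{-c}$ up to a factor polynomial in $c$. (4) If the entropy is only bounded by a computable, nondecreasing, unbounded function, the optimal dimension is zero.

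## 1. Introduction

We study the classical information needed to describe a random sequence of qubits with small initial segment entropy. A constant bound on the entropy is shown to force a positive rate of classical randomness into every description of a quantum Martin-Löf random state. We find this rate exactly for entropy zero, and we find its exponential order for large bounds. The examples come from a forcing argument based on hypercontractivity.

### 1.1. Quantum randomness and entropy

Nies and Scholz [13] defined quantum Martin-Löf randomness for states. Bhojraj [5] introduced the weaker notion of quantum Schnorr randomness. In [6] he proved that every *computable* quantum Schnorr random state has $H(\rho_n)/n\to1$.

He also observed that some hypothesis like computability is needed. If $Z$ is a random bit sequence, the state with $\rho_n=|Z{\upharpoonright}n\rangle\langle Z{\upharpoonright}n|$ is random and has entropy zero. The discussion in [6] accordingly identifies two sources of quantum randomness: evenly spread eigenvalues and complex eigenvectors.

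### 1.2. Effective dimension

The effective Hausdorff dimension of $X\in2^\omega$ is $\dim X=\liminf_n K(X{\upharpoonright}n)/n$, where $K$ is prefix-free complexity. Martin-Löf random sequences have dimension 1. We measure the randomness extractable from an oracle $A$ by
$$\operatorname{ext}(A):=\sup\{\dim X: X\le_T A\}.$$

Miller [11] constructed oracles with $0<\operatorname{ext}(A)<1$. Further limits on extraction appear in [7, 10]. These examples do not give random states of entropy zero when read as states, since a bit sequence is quantum Martin-Löf random only if it is Martin-Löf random [13]. Posobin and Shen [15] used hypercontractivity in the study of effective dimension, to show that noise increases it.

### 1.3. Motivation

In Bhojraj's example the randomness of the state is copied from a classical random sequence. One might therefore hope to improve his theorem by weakening "computable" to "computable from an oracle which computes no Schnorr random sequence". We show that this fails even at entropy zero, and we determine how much classical randomness is really needed. Put
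$$d(c):=\inf\{\operatorname{ext}(A): A\text{ computes a quantum Martin-Löf random }\rho\text{ with }\textstyle\sup_nH(\rho_n)\le c\}.$$
If only diagonal states were allowed, this number would be 1 for every $c$ (Remark 3.3). For general states we prove
$$d(0)=\tfrac13,\qquad\qquad \tfrac29\,16^{-c}\le d(c)\le 2^{17}c^5\,16^{-c}\quad(c\ge8).$$

Here is the intuition for $1/3$. A pure qubit is a unit vector in $\mathbb R^3$, so its three Pauli expectations have mean square $1/3$. Each bit of a very coarse description of many qubits is then worth a third of a bit to a test. Such descriptions of a random state cannot be compressed below rate $1/3$. Conversely, for the eight qubits at the corners of a cube, no classical description is worth more than this to a test. That leaves room to compress every sequence computed from the state while keeping the state random.

### 1.4. Overview and results

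Section 2 contains the preliminaries.

- Section 3 proves the lower bounds on $d(c)$, using a coding lemma proved in Section 4.
- Section 5 proves hypercontractive inequalities for two families of pure states.
- Section 6 defines a capacity and proves a density theorem for it.
- Section 7 constructs the low oracles which give the upper bounds on $d(c)$. It also treats unbounded entropy.

## 2. Preliminaries

We write $\log$ for the base 2 logarithm. On a finite set, $\mu$ is the uniform probability measure and, unless stated otherwise, $\mathbb E$ is the uniform average.

### 2.1. Quantum information

Let $\tau$ be the normalized trace and let $\|M\|_k:=\tau(|M|^k)^{1/k}$. These norms increase with $k$ and satisfy Hölder's inequality. Normalized partial traces do not increase them. For $0<\alpha\le1$ the function $t^\alpha$ is operator monotone and operator concave, and $V^*M^\alpha V\le(V^*MV)^\alpha$ for $M\geq0$ and any isometry $V$ (see [4]).

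For a density matrix $\beta$ write $\beta(M):=\operatorname{Tr}(\beta M)$. Jensen's inequality gives $\operatorname{Tr}\beta^2\ge2^{-H(\beta)}$. We use three other standard facts [12, Chapter 11]:

- $H(\beta_2)\le H(\beta_1)+H(\beta_{12})$ for a bipartite $\beta_{12}$ (Araki–Lieb).
- The two parts of a pure state have equal entropy.
- The entropy of an average of $b$ density matrices exceeds their average entropy by at most $\log b$.

### 2.2. Algorithmic randomness

A *state* is a sequence $\rho=(\rho_n)_n$ of density matrices on $n$ qubits, each obtained from the next by tracing out the last qubit. For $M$ on $n$ qubits, $\rho(M):=\rho_n(M)$. An oracle *computes* $\rho$ if it computes the entries of $\rho_n$ to any precision, uniformly in $n$.

**Definition 2.1.** A *positive test* is a computable array $(T^m_n)$ of matrices with algebraic entries, where $T^m_n$ acts on $n$ qubits, $0\le T^m_n\otimes I\le T^m_{n+1}\le I$ and $\tau(T^m_n)\le2^{-m}$. Put $\rho(T^m):=\sup_n\rho(T^m_n)$. The state $\rho$ *passes* the test if $\inf_m\rho(T^m)=0$. It is *quantum Martin-Löf random* (q-MLR) if it passes every positive test consisting of projections [13].

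We use the following known results.

- **(F1)** There is a test $(G^m_n)$ of projections such that every state passing it is q-MLR [13, Proposition 3.4].
- **(F2)** If $\rho$ is q-MLR and $(Q_i)$ is a computable sequence of projections with algebraic entries and $\sum_i\tau(Q_i)<\infty$, then $\rho(Q_i)\to0$ [5, Theorem 2.11]. In particular, $\rho$ is quantum Schnorr random.
- **(F3)** A Schnorr random sequence which is not high is Martin-Löf random [14].

An oracle $A$ is *low* if $A'\le_T\emptyset'$.

## 3. Bounded entropy and effective dimension

If the initial segments of $\rho$ have bounded entropy, then so does every block of consecutive qubits. A long enough block therefore has a definite bias in its Pauli expectations. We record a coarse description of these biases and show that compressing it yields a test.

**Theorem 3.1.** *Let $A$ compute a q-MLR state $\rho$ with $H(\rho_n)\le c$ for all $n$. Let $L\ge1$ be an integer and $\kappa$ a rational with*
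$$0<\kappa\le\frac{2^{L-2c}-1}{4^L-1}.$$
*Then $A$ computes an $X\in2^\omega$ with $\dim X\ge\kappa$.*

*Proof.* Cut the qubits into blocks of length $L$ and put $r:=4^L-1$. The density matrix $\beta$ of any block has $H(\beta)\le2c$ by Araki–Lieb. Summing over the $r$ non-identity Pauli operators of the block gives
$$\sum_P\beta(P)^2=2^L\operatorname{Tr}\beta^2-1\ge\kappa r.\tag{3.1}$$

Let $u_0$ be as in Lemma 4.1. Group the blocks into consecutive segments indexed by $u\ge u_0$, where segment $u$ has $u^4$ blocks. Let $P_1,\dots,P_N$, with $N=ru^4$, list the non-identity Pauli operators of its individual blocks. For $x\in\{\pm1\}^N$ put
$$F_x:=u\sqrt{\kappa/N}\,\sum_lx_lP_l.$$

*Construction of $X$:* Lemma 4.1 gives computable lists $C_u\subseteq\{\pm1\}^N$ of length $2^{\ell_u}$, where $\ell_u=u^2/(2\ln2)+O(u)$. By that lemma and (3.1), $A$ can find $x_u\in C_u$ with
$$\rho(F_{x_u})\ge\kappa u^2-3u,\qquad\rho(F_{x_u}^2)\le9u^4.\tag{3.2}$$
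Let $X$ be the concatenation of the $\ell_u$-bit positions of the $x_u$ in their lists.

*Verification:* Each $F_x$ is a sum of $u^4$ terms $B$ on different blocks. They satisfy $\tau(B)=0$ and $\tau(B^2)=\kappa u^{-2}$, and have operator norm at most $\sqrt r/u$. Hence $\tau(e^B)\le1+\kappa u^{-2}/2+O(u^{-3})$, and
$$\ln\tau(e^{F_x})\le\kappa u^2/2+O(u)\quad\text{for every }x.\tag{3.3}$$

Call a string $y$ *complete* if $|y|=\sum_{u_0\le u\le v}\ell_u$ for some $v$. Put $V:=\sum_{u_0\le u\le v}u^2$, so that $|y|=(1+o(1))V/(2\ln2)$. The string $y$ names one operator $F_x$ on each segment up to $v$. Let $F^y$ be their sum.

Fix a rational $\varepsilon\in(0,1/3)$. Let $Q_y$ be the spectral projection of $F^y$ onto $[(1-\varepsilon)\kappa V,\infty)$. It has algebraic entries and is computable from $y$. By (3.3) and Markov's inequality,
$$\tau(Q_y)\le e^{-(1-\varepsilon)\kappa V+\kappa V/2+o(V)}=2^{-((1-2\varepsilon)\kappa-o(1))|y|}.\tag{3.4}$$

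If $y\prec X$, then (3.2) and Minkowski's inequality give $\rho(F^y)\ge(1-o(1))\kappa V$ and $\rho((F^y)^2)^{1/2}\le3V$. By Cauchy–Schwarz,
$$\rho(F^y)\le(1-\varepsilon)\kappa V+\rho(F^yQ_y)\le(1-\varepsilon)\kappa V+3V\sqrt{\rho(Q_y)}.$$
So $\rho(Q_y)\ge(\varepsilon\kappa/4)^2$ for all sufficiently long complete $y\prec X$.

Now enumerate the complete $y$ with $K(y)<(1-3\varepsilon)\kappa|y|$. By (3.4), almost all of them have $\tau(Q_y)\le2^{-K(y)}$, so these traces have finite sum. By (F2), only finitely many of these strings are prefixes of $X$. The ratio of consecutive complete lengths tends to 1, so $\dim X\ge(1-3\varepsilon)\kappa$. Since $X$ does not depend on $\varepsilon$, we get $\dim X\ge\kappa$. ∎

**Corollary 3.2.** *An oracle computing a q-MLR state with $H(\rho_n)=0$ for all $n$ computes a sequence of dimension at least $1/3$. Also, $d(c)\ge\frac2916^{-c}$ for every $c\ge0$.*

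*Proof.* For the first claim take $L=1$ and $\kappa=1/3$. For the second choose $L$ with $z:=2^{L-2c}\in[3/2,3)$. Then
$$\frac{z-1}{4^L-1}>\frac{z-1}{z^2}\,16^{-c}\ge\frac29\,16^{-c}.\qquad∎$$

**Remark 3.3.** Suppose that $\rho$ in Theorem 3.1 is diagonal, and so is a measure on $2^\omega$. At every length some string has weight at least $2^{-c}$. By König's lemma the measure has an atom $Z$. Atoms of an $A$-computable measure are $A$-computable. Also $Z$ is Martin-Löf random, since otherwise $\rho$ would fail a classical test. Thus $\operatorname{ext}(A)=1$ in this case.

## 4. A coding lemma

This section supplies the lists used above. The proof is a random coding argument at a very low rate, of the kind used to generate common randomness [1]. The second moment bound lets us avoid any independence assumption on the blocks.

**Lemma 4.1.** *Fix a rational $\kappa\in(0,1]$ and an integer $r\ge1$. There is a $u_0$ such that, given $u\ge u_0$ and $N=ru^4$, one can compute a list $C_u$ of $2^{\ell_u}$ vectors in $\{\pm1\}^N$, with $\ell_u=u^2/(2\ln2)+O(u)$, which has the following property.*

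*Let $\beta$ be a density matrix and $P_1,\dots,P_N$ Hermitian unitaries with $\sum_l\beta(P_l)^2\ge\kappa N$. Put $F_x:=u\sqrt{\kappa/N}\sum_lx_lP_l$. Then from approximations to the numbers $\beta(P_l)$ and $\operatorname{Re}\beta(P_lP_{l'})$ one can compute an $x\in C_u$ with $\beta(F_x)\ge\kappa u^2-3u$ and $\beta(F_x^2)\le9u^4$.*

*Proof.* Call $x$ *good* if $\beta(F_x)\ge\kappa u(u-2)$ and $\beta(F_x^2)\le8u^4$. We first bound the proportion of good vectors from below.

Put $a_l:=\beta(P_l)$ and $\theta:=u/|a|$, where $|a|$ is the Euclidean norm. Then $\theta\le1/(u\sqrt\kappa)<1$ for large $u$. Let $\nu$ make the $x_l$ independent with means $\theta a_l$. Under $\nu$, the variable $a\cdot x$ has mean $u|a|$ and variance at most $|a|^2$. Moreover,
$$\mathbb E_\nu\,\beta(F_x^2)\le\frac{\kappa u^2}N\Big(N+\theta^2\big(\textstyle\sum_l|a_l|\big)^2\Big)\le\kappa u^2(1+u^2)\le2u^4.$$
By the inequalities of Chebyshev and Markov, with $\nu$-probability at least $1/2$ we have both
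$$\big|a\cdot x-u|a|\big|\le2|a|\quad\text{and}\quad\beta(F_x^2)\le8u^4.$$
Any such $x$ is good. Since $\ln(1+z)\le z-z^2/2+z^3/3$ and $|a_l|\le1$, it also satisfies
$$2^N\nu(x)=\prod_l(1+\theta a_lx_l)\le\exp\big(\theta\,a\cdot x-u^2/2+\theta u^2/3\big)\le e^{u^2/2+O(u)}.$$
So the good vectors have uniform measure at least $2^{-h_u}$. Here $h_u:=\lceil u^2/(2\ln2)\rceil+Cu$, for an integer $C$ depending only on $\kappa$.

A *table* assigns a multiple of $N^{-2}$ in $[-1,1]$ to each of the numbers $\beta(P_l)$ and $\operatorname{Re}\beta(P_lP_{l'})$. By linearity it gives estimates of $\beta(F_x)$ and $\beta(F_x^2)$. If its entries are correct to within $N^{-2}$, both estimates are correct to within 1.

Say that a table *accepts* $x$ if these estimates are at least $\kappa u(u-2)-1$ and at most $8u^4+1$ respectively. A correct table accepts all good vectors. For $u\ge2$, every vector it accepts satisfies the conclusion of the lemma.

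There are $2^{\operatorname{poly}(u)}$ tables. Put $\ell_u:=h_u+u$. A random list of length $2^{\ell_u}$ misses a given set of measure at least $2^{-h_u}$ with probability at most $\exp(-2^u)$. So for large $u$ some list contains an accepted vector for every table whose accepted set has measure at least $2^{-h_u}$. Find such a list $C_u$ by exhaustive search. To find $x$, compute a correct table and take the first member of $C_u$ which it accepts. ∎

## 5. Hypercontractive ensembles

An *ensemble* on $b$ qubits is a finite family $(\psi_x)_{x\in\Sigma}$ of unit vectors with algebraic entries such that $\mathbb E_x|\psi_x\rangle\langle\psi_x|=2^{-b}I$. Write $M[x]:=\langle\psi_x|M|\psi_x\rangle$. If $M$ acts on further qubits too, then $M[x]$ is a matrix on those qubits and $\mathbb E_xM[x]$ is the normalized partial trace. A matrix $M\geq0$ on the $b$ qubits *covers* $W\subseteq\Sigma$ if $M[x]\ge1$ for all $x\in W$.

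**Definition 5.1.** Let $p\ge k\ge2$ be integers. An ensemble is *$(p,k)$-hypercontractive* if $(\mathbb E_xM[x]^p)^{1/p}\le\|M\|_k$ for every $M\ge0$ on its qubits.

Throughout this section $q:=k/(k-1)\in(1,2]$. The first lemma is in the spirit of King's multiplicativity theorem for entanglement breaking channels [9].

**Lemma 5.2.** *The tensor product of two $(p,k)$-hypercontractive ensembles is $(p,k)$-hypercontractive.*

*Proof.* Let $M\ge0$ act on both systems, and let the second have dimension $D$. Define $R\ge0$ on the first system by letting $R^k$ be the normalized partial trace of $M^k$. Thus $\|R\|_k=\|M\|_k$.

We claim that $\|M[x]\|_k\le R[x]$. This is trivial if $M[x]=0$, so by scaling assume $\|M[x]\|_k=1$. Let $(e_j,\lambda_j)$ be the eigenpairs of $M[x]$. The weights $w_j:=\lambda_j^k/D$ sum to 1. Put $Z_j:=\langle e_j|M^k|e_j\rangle$, a matrix on the first system. Then $\langle e_j|M|e_j\rangle\le Z_j^{1/k}$, so $\lambda_j\le Z_j^{1/k}[x]$. Operator monotonicity and concavity give
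$$R\ge\Big(\sum_{\lambda_j>0}w_j\lambda_j^{-k}Z_j\Big)^{1/k}\ge\sum_{\lambda_j>0}w_j\lambda_j^{-1}Z_j^{1/k}.$$
Hence $R[x]\ge1$, as claimed. Therefore
$$\mathbb E_x\mathbb E_yM[xy]^p\le\mathbb E_x\|M[x]\|_k^p\le\mathbb E_xR[x]^p\le\|M\|_k^p.\qquad∎$$

For $v\in\mathbb R^3$ let $\hat v:=v_1\mathsf X+v_2\mathsf Y+v_3\mathsf Z$, where $\mathsf X,\mathsf Y,\mathsf Z$ are the Pauli matrices. The *cube ensemble* on one qubit is given by
$$|\psi_x\rangle\langle\psi_x|=\tfrac12\big(I+\hat x/\sqrt3\big),\qquad x\in\{\pm1\}^3.$$
These are the states of Chuang's three-bit random access code (see [3]). The next proof uses the link between entropy contraction and hypercontractivity found by Ahlswede and Gács [2].

**Lemma 5.3.** *The cube ensemble is $(3k-3,k)$-hypercontractive for every $k\ge2$.*

*Proof.* Let
$$\varphi(t):=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.$$
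Since $1<q\le2$, we have $0\le\binom q{2j}\le\frac{q(q-1)}{2j(2j-1)}$. So for $|v|\le1$,
$$\|I+\hat v\|_q^q=1+\sum_{j\ge1}\binom q{2j}|v|^{2j}\le e^{q(q-1)\varphi(|v|)}.\tag{5.1}$$

Let $p:=3k-3=3/(q-1)$. By continuity we may assume that $M$ is positive definite. Let $\nu$ be the distribution proportional to $M[x]^p$. Put $\Delta:=\sum_x\nu(x)\ln(8\nu(x))$ and $v:=\mathbb E_\nu x/\sqrt3$. Convexity of $t\mapsto\varphi(\sqrt t)$ and subadditivity of Shannon entropy give
$$\varphi(|v|)\le\tfrac13\sum_{j=1}^3\varphi(\mathbb E_\nu x_j)\le\Delta/3.$$
By Hölder's inequality and (5.1),
$$\mathbb E_\nu M[x]=\tau\big(M(I+\hat v)\big)\le\|M\|_k\,e^{\Delta/p}.$$
Finally, by the definition of $\nu$ and Jensen's inequality,
$$\tfrac1p\ln\mathbb E_xM[x]^p=\mathbb E_\nu\ln M[x]-\Delta/p\le\ln\|M\|_k.\qquad∎$$

The *phase ensemble* on $b$ qubits consists of the vectors $\psi_x=D^{-1/2}\sum_jx_j|j\rangle$, where $D=2^b$ and $x\in\{\pm1\}^D$.

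**Lemma 5.4.** *The phase ensemble is $(p,k)$-hypercontractive whenever $2\le k\le p\le D^{1-1/k}/32$.*

*Proof.* Let $M\ge0$ with $\|M\|_k=1$, and put $t:=\tau(M)\le1$. Let $R$ be the entrywise real part of $M$ with its diagonal set to zero. Then $M[x]=t+x^TRx/D$.

The matrix $R$ is a difference of two positive matrices of operator norm at most $D^{1/k}$. So its eigenvalues satisfy $|r_i|\le D^{1/k}$. Also
$$\operatorname{Tr}R^2\le D\|M-tI\|_2^2\le D(1-t^2)\le2D(1-t).$$

We follow the usual proof of the Hanson–Wright inequality [16, Chapter 6]. Its decoupling step states that $\mathbb Ef(x^TRx)\le\mathbb Ef(4x^TRx')$ when $f$ is convex, $R$ has zero diagonal and $x'$ is an independent copy of $x$. Put $\lambda:=p/D$. Since $\cosh z\le e^{z^2/2}$, we may replace $x'$ and then $x$ by standard Gaussian vectors. This gives
$$\mathbb Ee^{\lambda x^TRx}\le\mathbb Ee^{4\lambda g^TRg'}=\prod_i(1-16\lambda^2r_i^2)^{-1/2}\le e^{16\lambda^2\operatorname{Tr}R^2},$$
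because $16\lambda^2r_i^2\le1/2$. As $p\le D/32$,
$$\mathbb EM[x]^p\le\mathbb Ee^{p(M[x]-1)}\le\exp\big(-p(1-t)+32p^2(1-t)/D\big)\le1.\qquad∎$$

We use hypercontractivity through the following soft covering lemma. Its operator concavity argument is of the type used by Hayashi [8].

**Lemma 5.5.** *Let $(\psi_w)_{w\in\Omega}$ be a $(p,k)$-hypercontractive ensemble. Let $W\subseteq\Omega$ have $\mu(W)\ge1/2$ and let $f:W\to\{0,1\}^m$. Then there is an $S\subseteq\{0,1\}^m$ with $|S|\le J:=\lceil2^{(m+1)k/p}\rceil$ such that every cover $M$ of $f^{-1}(S)$ has $\|M\|_k\ge1/3$.*

*Proof.* For $y$ in the range of $f$ put $\mu_y:=\mu(f^{-1}(y))$. Let $D_y\ge0$ be the matrix for which $\tau(D_yM)$ is the average of $M[w]$ over $f^{-1}(y)$. Then $\tau(D_y)=1$. For $M\geq0$, hypercontractivity gives $\tau(D_yM)\le\mu_y^{-1/p}\|M\|_k$. Taking $M=D_y^{q-1}$ shows that $\|D_y\|_q\le\mu_y^{-1/p}$.

Draw $y$ with probability $\mu_y/\mu(W)$. Then $\mathbb ED_y\le2I$, and
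$$\mathbb E\tau(D_y^q)\le(\mathbb E\mu_y^{-1})^{q/p}\le2^{(m+1)q/p}\le J^{q-1}.$$
Take independent draws $y_1,\dots,y_J$ and put $Z:=J^{-1}\sum_iD_{y_i}$. Operator concavity and monotonicity give
$$\mathbb E[Z^{q-1}\mid y_1]\le(D_{y_1}/J+2I)^{q-1}\le(D_{y_1}/J)^{q-1}+2I.$$
By symmetry, $\mathbb E\tau(Z^q)=\mathbb E\tau(D_{y_1}Z^{q-1})\le3$.

Fix an outcome with $\|Z\|_q\le3$ and let $S:=\{y_1,\dots,y_J\}$. If $M$ covers $f^{-1}(S)$, then $1\le\tau(ZM)\le3\|M\|_k$. ∎

## 6. A capacity for sets of words

Fix a computable sequence of ensembles with index sets $\Sigma_1,\Sigma_2,\dots$. A *word* is an element of some $\Sigma_1\times\dots\times\Sigma_l$. It names the corresponding tensor product of vectors. Likewise each $A\in\prod_i\Sigma_i$ names an $A$-computable state $\rho^A$. A set of words is *open* if it is closed under extension.

We measure an open set by the cost of covering it. The cost must control all the $k$-norms at once, since the ratio $1/3$ in Lemma 5.3 is reached only as $k\to\infty$. So put
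$$\|M\|_*:=\sum_{k\ge2}2^{1-k}\|M\|_k.$$
This is a norm with $\|I\|_*=1$ and $\|M\|_*\ge\tau(|M|)$.

**Definition 6.1.** Given a word $\sigma$, let $\Omega_n$ be the set of its $n$-letter continuations, viewed as a product ensemble. For open $E$ put
$$\operatorname{cap}_{\sigma,n}(E):=\min\big\{\|M\|_*:M\text{ covers }\{w\in\Omega_n:\sigma w\in E\}\big\},$$
and let $\operatorname{cap}_\sigma(E):=\sup_n\operatorname{cap}_{\sigma,n}(E)$.

Since $E$ is open, the normalized partial trace of a cover at level $n+1$ is a cover at level $n$. So $\operatorname{cap}_{\sigma,n}(E)$ is nondecreasing in $n$. The capacity is monotone and subadditive in $E$. It is at most 1, and equals 1 if $\sigma\in E$.

For nonempty $W\subseteq\Omega_n$, the least norm of a cover is the reciprocal of
$$\max_R\ \min_{w\in W}R^2[w]/\|R^2\|_*,$$
where $R$ ranges over the sphere of Hermitian matrices with $\operatorname{Tr}R^2=1$. This is a computable real, uniformly in the data. Hence the relation $\operatorname{cap}_\sigma(E)>t$ is $\Sigma^0_1$ in $\sigma$, a rational $t$ and a c.e. index for $E$.

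The next lemma plays the role of the Lebesgue density theorem.

**Lemma 6.2.** *Let $E$ be open and $\sigma$ a word. There are matrices $M_n\geq0$ on the qubits of $\Omega_n$, each the normalized partial trace of the next, such that $\|M_n\|_*\le\operatorname{cap}_\sigma(E)$ and, for every $\eta>0$,*
$$\mu\{w\in\Omega_n:M_n[w]\le1/2\text{ and }\operatorname{cap}_{\sigma w}(E)>\eta\}\to0.\tag{6.1}$$

*Proof.* Take an optimal cover at each level $N$ and form its normalized partial traces to the levels $n\le N$. Along a diagonal subsequence of the $N$ these converge for every $n$. The limits $M_n$ are covers, are consistent under partial trace, and obey the norm bound.

For $N>n$ put $\Delta_{n,N}:=M_N-M_n\otimes I$. We claim that
$$\epsilon_n:=\sup_{N>n}\|\Delta_{n,N}\|_*\to0.$$
For each $k$ the norms $\|M_n\|_k$ increase to a limit $m_k$, and $\sum_k2^{1-k}m_k\le1$. By orthogonality,
$$\|\Delta_{n,N}\|_2^2=\|M_N\|_2^2-\|M_n\|_2^2,$$
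which tends to zero uniformly in $N$. The inequality $\|\Delta\|_k^k\le\|\Delta\|_2\|\Delta\|_{2k-2}^{k-1}$ gives the same for each $k$-norm. As $\|\Delta_{n,N}\|_k\le2m_k$, dominated convergence proves the claim.

Let $w\in\Omega_n$ have $M_n[w]\le1/2$. If $wv\in\Omega_N$ and $\sigma wv\in E$, then $\Delta_{n,N}[wv]\ge1/2$. So $2\,|\Delta_{n,N}[w]|$ covers all such $v$, and
$$\operatorname{cap}_{\sigma w,N-n}(E)\le2\|\Delta_{n,N}[w]\|_*.$$

For Hermitian $\Delta$, Jensen's inequality in an eigenbasis of $\Delta[w]$ gives $\tau(|\Delta[w]|^k)\le\tau(|\Delta|^k[w])$. Averaging over $w$ gives $\mathbb E_w\|\Delta[w]\|_k\le\|\Delta\|_k$. Therefore
$$\mathbb E_w\big[\mathbf 1_{M_n[w]\le1/2}\,\operatorname{cap}_{\sigma w,N-n}(E)\big]\le2\epsilon_n.$$
Let $N\to\infty$ and apply Markov's inequality. ∎

**Lemma 6.3.** *Let $B,E$ be open, $\sigma$ a word and $\eta>0$.*

1. *We have $\mu\{w\in\Omega_n:\operatorname{cap}_{\sigma w}(B)>\eta\}\le2\operatorname{cap}_\sigma(B)+o(1)$ as $n\to\infty$.*
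2. *If $\operatorname{cap}_\sigma(E)>2\operatorname{cap}_\sigma(B)$, then some $\sigma'\succeq\sigma$ lies in $E$ and has $\operatorname{cap}_{\sigma'}(B)\le\eta$.*

*Proof.* Apply Lemma 6.2 to $B$. We have $\mathbb E_wM_n[w]=\tau(M_n)\le\operatorname{cap}_\sigma(B)$. So (1) follows from Markov's inequality and (6.1).

For (2), choose $n$ with $\operatorname{cap}_{\sigma,n}(E)>2\operatorname{cap}_\sigma(B)$. Then $2M_n$ is too small to be a cover for $E$. So there is a $w\in\Omega_n$ with $\sigma w\in E$ and $M_n[w]<1/2$.

The average of $M_N[wv]$ over $v$ is $M_n[w]$. Hence the extensions $wv\in\Omega_N$ with $M_N[wv]\le1/2$ have measure at least $(1-2M_n[w])/|\Omega_n|$. This bound is positive and independent of $N$. By (6.1), for large $N$ one of them has $\operatorname{cap}_{\sigma wv}(B)\le\eta$. ∎

We now show that if a union of $2^m$ open sets cannot be avoided, then about $2^{mk/p}$ of them already have substantial capacity.

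**Lemma 6.4.** *Suppose that all the ensembles after position $|\sigma|$ are $(p,k)$-hypercontractive. Let $B$ and $E_y$, for $y\in\{0,1\}^m$, be open, and write $E_S:=\bigcup_{y\in S}E_y$. Assume that $\operatorname{cap}_\sigma(B)\le1/8$ and that*
$$\operatorname{cap}_{\sigma'}(B\cup E_{\{0,1\}^m})>1/8\quad\text{for all }\sigma'\succeq\sigma.$$
*Then $\operatorname{cap}_\sigma(E_S)\ge2^{-k}/3$ for some $S$ with $|S|\le\lceil2^{(m+1)k/p}\rceil$.*

*Proof.* Put $\eta:=1/(8(2^m+1))$. For each of the finitely many $S$, let $(M^S_n)_n$ be given by Lemma 6.2 for $E_S$. Let $W$ consist of the $w\in\Omega_n$ such that $\operatorname{cap}_{\sigma w}(B)\le\eta$ and, for every $S$,
$$\operatorname{cap}_{\sigma w}(E_S)>\eta\implies M_n^S[w]>1/2.$$
By Lemma 6.3(1) and (6.1), we can fix $n$ with $\mu(W)\ge1/2$.

For $w\in W$, subadditivity gives a string $f(w)$ with $\operatorname{cap}_{\sigma w}(E_{f(w)})>\eta$. Thus $2M^S_n$ covers $f^{-1}(S)$ for every $S$. By Lemma 5.2, we may apply Lemma 5.5 to $f$. The resulting $S$ has the required size and satisfies
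$$\operatorname{cap}_\sigma(E_S)\ge2^{1-k}\|M^S_n\|_k\ge2^{-k}/3.\qquad∎$$

## 7. Random states with little classical randomness

We keep the setting of Section 6. The construction is modelled on Miller's forcing [11], in which a reduction is either made partial or made to output a compressible string. The capacity takes the place of his optimal covers.

**Theorem 7.1.** *Let $s\ge0$ be rational. Suppose that for every $\varepsilon>0$ there are $p\ge k\ge2$ with $k/p<s+\varepsilon$ such that all but finitely many of the ensembles are $(p,k)$-hypercontractive. Then for every positive test $(T^m_n)$ there is a low $A\in\prod_i\Sigma_i$ such that $\rho^A$ passes the test and $\operatorname{ext}(A)\le s$.*

*Proof sketch:* We build $A$ while avoiding a set $B$ of small capacity. A deep component of the test can always be added to $B$. If we cannot make a reduction partial in the same way, Lemma 6.4 gives a short list of outputs whose preimage has much larger capacity than $B$. Such a list can be found effectively, so its members are compressible.

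*Proof details:* A *condition* is a pair $(\sigma,B)$, where $B$ is a c.e. open set, given by an index, with $\operatorname{cap}_\sigma(B)\le1/8$. It is extended by $(\sigma',B')$ if $\sigma'\succeq\sigma$ and $B'\supseteq B$. Being a condition is decidable from $\emptyset'$. By Lemma 6.3(1):

$(*)$ Every condition $(\sigma,B)$ has extensions $(\sigma',B)$ with $\sigma'$ arbitrarily long and $\operatorname{cap}_{\sigma'}(B)$ arbitrarily small.

We show that every condition also has extensions of the following three kinds, for all $e$ and all $j\geq1$.

*Passing the test.* Let $n(\pi)$ be the number of qubits of a word $\pi$. Let $U_m$ be the set of nonempty words $\pi$ with $T^m_{n(\pi)}[\pi]>1/j$. This set is open and computable. We seek an extension of the form $(\sigma',B\cup U_m)$.

By $(*)$ assume $\operatorname{cap}_\sigma(B)\le1/16$. Above $\sigma$, the set $U_m$ is covered at each level by the appropriate matrix $jT^m_n[\sigma]$. We have $0\le T^m_n[\sigma]\le I$ and $\tau(T^m_n[\sigma])\le2^{n(\sigma)-m}$. So for $m\geq n(\sigma)$,
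$$\operatorname{cap}_\sigma(U_m)\le j\sum_{k\ge2}2^{1-k}\,2^{(n(\sigma)-m)/k}.$$
This tends to zero with $m$. Thus $(\sigma,B\cup U_m)$ is a condition for large $m$.

*Deciding the jump.* Let $E:=\{\pi:\Phi_e^\pi(e){\downarrow}\}$. We seek an extension $(\sigma',B\cup E)$, or an extension $(\sigma',B)$ with $\sigma'\in E$.

By $(*)$ assume $\operatorname{cap}_\sigma(B)\le1/24$. If $\operatorname{cap}_\sigma(E)\le1/12$, then $(\sigma,B\cup E)$ is a condition. Otherwise apply Lemma 6.3(2).

*Bounding the dimension.* Let $E_y$ be the c.e. open set of words $\pi$ with $\Phi_e^\pi\succeq y$. We seek one of the following:

- an extension $(\sigma',B\cup E_{\{0,1\}^m})$ for some $m$;
- an extension $(\sigma',B)$ with $\sigma'\in E_y$, where $|y|\ge j$ and $K(y)\le(s+1/j)|y|$.

Choose $p,k$ from the hypothesis with $k/p<s+1/j$. By $(*)$ assume that $\operatorname{cap}_\sigma(B)\le2^{-k}/8$ and that all ensembles after $\sigma$ are $(p,k)$-hypercontractive.

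Suppose that no extension of the first form exists. Then Lemma 6.4 applies for every $m$. So we can compute from $m$ a set $S_m\subseteq\{0,1\}^m$ with
$$|S_m|\le\lceil2^{(m+1)k/p}\rceil\quad\text{and}\quad\operatorname{cap}_\sigma(E_{S_m})>2^{-k}/4,$$
since such a set exists and the last inequality is $\Sigma^0_1$. Every $y\in S_m$ therefore has $K(y)\le mk/p+O(\log m)$. Fix $m\ge j$ so large that this is at most $(s+1/j)m$. Lemma 6.3(2) gives a condition $(\sigma',B)$ with $\sigma'\in E_{S_m}$. It is of the second form.

*Construction of $A$:* Start with the empty word and the empty set. Pass in turn to extensions of each kind, for all $e$ and $j$, lengthening the word between steps by $(*)$. The oracle $\emptyset'$ can recognize each required extension together with its witnesses, and so can find one by search. Let $A$ be the union of the words.

*Verification:* No prefix of $A$ lies in any of the sets $B$, since otherwise a later condition would have capacity 1.

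The first kind of extension gives, for each $j$, an $m$ with $\rho^A(T^m)\le1/j$. So $\rho^A$ passes the test. The second kind lets $\emptyset'$ decide whether $\Phi_e^A(e)$ halts, so $A$ is low. If $\Phi_e^A\in2^\omega$, then the third kind took its second form for every $j$. Hence $\dim\Phi_e^A\le s$. ∎

### 7.1. The constant $1/3$ is optimal

**Theorem 7.2.** *There is a low oracle $A$ which computes a q-MLR state with $H(\rho_n)=0$ for all $n$, but computes no sequence of dimension above $1/3$ and no Schnorr random sequence. Hence $d(0)=1/3$.*

*Proof.* Use the cube ensemble at every position. By Lemma 5.3, Theorem 7.1 applies with $s=1/3$ and the test from (F1). The state $\rho^A$ is q-MLR and is a product of pure qubits.

A Schnorr random $X\le_TA$ would be low. By (F3) it would be Martin-Löf random, and so have dimension 1. The value of $d(0)$ follows from Corollary 3.2. ∎

### 7.2. The base 16 is optimal

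For larger entropy we use entangled blocks. A pure block of $b$ qubits may have entropy $b/2$ across its middle, but has at most $b/4$ across an average cut. Mixing over the position of the blocks gains this factor of two, which is needed to match Section 3.

**Theorem 7.3.** *For every $c\ge8$ there is a low $A$ which computes a q-MLR state with $\sup_nH(\rho_n)\le c$ and has $\operatorname{ext}(A)\le2^{17}c^516^{-c}$.*

*Proof.* Let $b:=\lfloor4c-4\log(4c)\rfloor\ge12$. Use the phase ensemble on $b$ qubits at every position. By Lemma 5.4 it is $(2^{b-6},b)$-hypercontractive. So Theorem 7.1 applies with
$$s:=64\,b\,2^{-b}\le2^{17}c^516^{-c}.$$
Apply it to the test
$$T^m_n:=\frac1b\sum_{t=0}^{b-1}\langle0^t|G^{m+b}_{n+t}|0^t\rangle,$$
where $G$ is from (F1) and each compression is on the first $t$ qubits. This is a positive test, because compressing by $|0^t\rangle$ multiplies $\tau$ by at most $2^t$.

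Let $\rho^{(t)}:=|0^t\rangle\langle0^t|\otimes\rho^A$ and $\rho:=b^{-1}\sum_{t<b}\rho^{(t)}$. Then $A$ computes $\rho$, and $\rho(G^{m+b})=\rho^A(T^m)$. So $\rho$ is q-MLR.

The blocks are pure, so $H(\rho^{(t)}_n)\le\min(i,b-i)$, where $i=(n-t)\bmod b$. Therefore
$$H(\rho_n)\le\log b+\frac1b\sum_{i<b}\min(i,b-i)\le\log b+b/4\le c.\qquad∎$$

### 7.3. A constant bound on the entropy is necessary

**Theorem 7.4.** *Let $h:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There is a low $A$ with $\operatorname{ext}(A)=0$ which computes a q-MLR state with $H(\rho_n)\le h(n)$ for all $n$.*

*Proof.* Put $n_0:=0$, $b_i:=1+h(n_{i-1})$ and $n_i:=n_{i-1}+b_i$. At position $i$ use the phase ensemble on $b_i$ qubits. Since $b_i\to\infty$, Lemma 5.4 shows that for each $p\geq2$ almost all of these ensembles are $(p,2)$-hypercontractive. Apply Theorem 7.1 with $s=0$ and the test from (F1).

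Let $n_{i-1}<n\le n_i$. As $\rho^A_{n_i}$ is pure, $H(\rho^A_n)\le n_i-n\le b_i-1\le h(n)$. ∎

## 8. Discussion and open questions

Our results measure the trade-off between the two sources of randomness described in [6]. At entropy zero, a q-MLR state is guaranteed to yield classical dimension $1/3$ and no more. Asymptotically, each further bit of entropy divides the guarantee by 16. No positive guarantee survives a computable, nondecreasing, unbounded entropy allowance.

In particular, the entropy rate theorem of [6] does not extend to states computed by low oracles which compute no Schnorr random sequence. Remark 3.3 shows that no diagonal state of bounded entropy could serve as a q-MLR counterexample.

Our bounds for large $c$ differ by a factor of order $c^5$.

**Open question 8.1.** Is $d(c)=\Theta(16^{-c})$?

The oracle in Theorem 7.2 is low, but the construction does not control the structure of the degrees below it.

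**Open question 8.2.** Can an oracle of minimal Turing degree compute a q-MLR state with $H(\rho_n)=0$ for all $n$?
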